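# The Exact Trade-off between Bernoulli Regret and Adversarial Regret under Global Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Azize et al. (2025) determined the asymptotic regret of Bernoulli bandits under $\epsilon$-global Differential Privacy (DP), up to a factor arbitrarily close to one: a suboptimal arm $a$ is pulled $\log T/\mathrm d_\epsilon(\mu_a,\mu^\star)$ times. This guarantee says nothing once the rewards stop being i.i.d. We show that their theorem is the endpoint $\beta=1$ of an exact trade-off. Among consistent $\epsilon$-global DP policies whose pseudo-regret against adaptive adversaries is at most $T^{\beta+o(1)}$, with $\beta\in[1/2,1]$, the optimal coefficient of $\log T$ is
$$\sum_{a:\Delta_a>0}\Delta_a\left(\frac{\beta}{\mathrm d_\epsilon(\mu_a,\mu^\star)}+\frac{1-\beta}{\mathrm g_\epsilon(\mu_a,\mu^\star)}\right).$$
The new quantity $\mathrm g_\epsilon$ is the best growth rate of a private bet. The lower and upper bounds coincide for every $\epsilon$, and one policy attains them on all instances at once. For $\epsilon\le1$, we also show that $\mathrm g_\epsilon$ is within universal constants of $\mathrm d_{\epsilon/\ell}$, where $\ell=1+\log((1-\mu_a)/\Delta_a)$. For means bounded away from $0$ and $1$, the ratio tends to one as the gap vanishes, uniformly in $\epsilon$.

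## 1. Introduction

Consider a hospital that assigns one of $K$ treatments to each incoming patient and publishes its assignments. Later assignments depend on earlier outcomes, so the published sequence should be differentially private. The hospital also wants to give inferior treatments as rarely as possible. The sharpest guarantees for this task assume that each treatment has a fixed success probability. In a long trial this assumption can fail, and a treatment discarded in the first month may become the best one. The hospital would therefore like a worst-case guarantee too. *We compute how much such a guarantee adds to the optimal regret of a private policy.*

**Related Works.** Mishra and Thakurta (2015) initiated the study of stochastic bandits under global DP. The optimal order $\sum_a\log T/\min\{\Delta_a,\epsilon\}$ was established by Shariff and Sheffet (2018), Sajed and Sheffet (2019), and Azize and Basu (2022). Azize et al. (2025) found the constant. They proved the lower bound $\sum_a\Delta_a\log T/\mathrm d_\epsilon(\mu_a,\mu^\star)$ for Bernoulli rewards, and their algorithms DP-IMED and DP-KLUCB attain it up to any factor $\alpha>1$. They also remark that polynomial batch sizes would remove $\alpha$. The same combination of KL divergence and total variation governs private e-values for i.i.d. data (Jacobsen et al., 2026). Under the weaker notion of joint DP, the non-private constant is attainable (Luu, 2026).

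Policies with both stochastic and adversarial guarantees go back to Bubeck and Slivkins (2012) and Auer and Chiang (2016). Without privacy, Zimmert and Seldin (2021) obtain the optimal order in both settings. With privacy, Asi et al. (2025) obtain regret $O(\sqrt{KT/\epsilon}+1/\epsilon)$ against oblivious adversaries.

The closest work is that of Chen et al. (2026). Their $\epsilon$-global DP algorithm PrivDaS has regret $O(\log^2T\sqrt{KT/\epsilon}+1/\epsilon)$ against oblivious adversaries. On stochastic instances with a unique best arm, its regret is
$$O\left(\sum_{a:\Delta_a>0}\frac{(1+\log(1/\Delta_a))\log T}{\min\{\Delta_a,\epsilon\}}\right).$$
This exceeds the lower bound of Azize et al. (2025) by an unbounded factor, which leaves two questions.

> Q1. *Can a private policy keep the optimal Bernoulli constant and have sublinear pseudo-regret against every adversary?*
>
> Q2. *What is the optimal constant when the adversarial pseudo-regret must be at most $T^\beta$?*

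**Aim and Contributions.** We answer both questions by strengthening each half of the main theorem of Azize et al. (2025).

1. *Lower bound for every level of robustness.* Theorem 4 proves the lower bound displayed in the abstract. The main step turns any robust private policy into a private bet.

2. *Exactly matching algorithm.* Theorem 8 shows that our policy, DP-Audit, attains this bound with no multiplicative loss and with any number of optimal arms. For $\beta=1$, it has the constant of Azize et al. (2025) with $\alpha=1$, together with $o(T)$ adversarial pseudo-regret.

3. *Evaluation of the new constant.* Theorem 9 compares $\mathrm g_\epsilon$ with $\mathrm d_{\epsilon/\ell}$ from both sides, with a sharp leading constant for small gaps. Robustness thus divides the privacy budget by about $\log(1/\Delta_a)$ on a fraction $1-\beta$ of the logarithmic time scale.

## 2. Background

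**Bandits.** In round $t\le T$, the environment chooses $x_t\in\{0,1\}^K$. Without seeing it, the policy draws $a_t\sim\pi_t(\cdot\mid H_{t-1})$ and observes $r_t=x_{t,a_t}$. Here $H_t=(a_1,r_1,\dots,a_t,r_t)$, and $N_a(t)$ is the number of pulls of $a$ up to round $t$. A policy may depend on $T$, and limits are taken along such a family. It is *horizon-free* if its kernels do not depend on $T$.

Our upper bounds extend to rewards in $[0,1]$. Replacing an observed reward $r$ by a $\mathrm{Ber}(r)$ draw preserves both privacy and expected rewards.

**Bernoulli regret.** In a Bernoulli environment $\nu$, the variables $x_{t,a}\sim\mathrm{Ber}(\mu_a)$ are independent. Throughout, the means lie in $[0,1)$. We write $\mu^\star=\max_a\mu_a$, $\Delta_a=\mu^\star-\mu_a$, and $\mathrm{Reg}_T(\pi,\nu)=\sum_a\Delta_a\mathbb E[N_a(T)]$. A policy is *consistent* if $\mathrm{Reg}_T(\pi,\nu)=o(T^p)$ for all $\nu$ and all $p>0$.

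**Differential Privacy.** We use the same notion as Azize et al. (2025), with $0<\epsilon<\infty$.

**Definition 1 ($\epsilon$-global DP).** A policy is $\epsilon$-global DP if, for every action sequence, changing one reward changes $\prod_{t\le T}\pi_t(a_t\mid H_{t-1})$ by a factor of at most $e^\epsilon$.

Summing over later actions and iterating gives group privacy. If $H_t$ and $H'_t$ have the same actions and differ in at most $k$ rewards, then
$$\prod_{s\le t}\pi_s(a_s\mid H_{s-1})\le e^{\epsilon k}\prod_{s\le t}\pi_s(a_s\mid H'_{s-1}).\tag{1}$$

**Adversarial regret.** An *adaptive adversary* chooses $x_t$ from the past and its own randomness. The worst-case pseudo-regret is
$$\overline{\mathrm{Reg}}_T(\pi)=\sup_{\text{adversaries}}\ \max_a\ \mathbb E\sum_{t\le T}(x_{t,a}-x_{t,a_t}).$$

**Definition 2 (Robustness).** A policy is *$\beta$-robust* if $\overline{\mathrm{Reg}}_T(\pi)\le T^{\beta+o(1)}$. Every policy is $1$-robust.

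**The divergence $\mathrm d_\epsilon$.** Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $0\le\mu<m<1$, the divergence of Azize et al. (2025) is
$$\mathrm d_\epsilon(\mu,m)=\min_{z\in[\mu,m]}\{\epsilon(z-\mu)+\mathrm{kl}(z,m)\}=\max_{0\le u\le\epsilon}\{-u\mu-\log(1-m+me^{-u})\}.\tag{2}$$
To check the second equality, put $z_\epsilon=me^{-\epsilon}/(1-m+me^{-\epsilon})$ and differentiate. Both sides equal $\mathrm{kl}(\mu,m)$ if $z_\epsilon\le\mu$, and $\epsilon(z_\epsilon-\mu)+\mathrm{kl}(z_\epsilon,m)$ otherwise.

## 3. Regret Lower Bound for Robust $\epsilon$-global DP Policies

The lower bound is stated in terms of a game with one stream of bits and no horizon. A gambler stakes a fixed amount on each bit being below a level $m$, and pays for every bit inspected.

**Definition 3 (Private bet).** A *bet* at level $m\in(0,1)$, with stake $\lambda>0$ and length $n$, is a randomised procedure that receives bits $x_1,x_2,\dots$ in order. At step $i$ it chooses $c_i\in\{0,1\}$, with $c_1=1$, and it learns $x_i$ only if $c_i=1$. We call such a step a *look*. The bet stops after a step $\tau\le n$ and outputs a payoff $F>0$ with $\log F$ bounded. We require two properties.

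- *Privacy.* The output $(\tau,c_1,\dots,c_\tau,F)$ is $\epsilon$-DP as a function of $x\in\{0,1\}^n$.
- *Fairness.* Whenever each $x_i$ is a function of $(c_1,\dots,c_{i-1})$,
$$\mathbb E F\le1+\lambda\,\mathbb E\sum_{i\le\tau}(m-x_i).\tag{3}$$

Let $N=\sum_{i\le\tau}c_i$, and let $\mathbb E_\mu$ refer to i.i.d. $\mathrm{Ber}(\mu)$ inputs. The *rate* of a bet $B$ and the optimal rate are
$$\rho_B(\mu)=\frac{\mathbb E_\mu\log F}{\mathbb E_\mu N},\qquad \mathrm g_\epsilon(\mu,m)=\sup_{B\text{ at level }m}\rho_B(\mu).$$

A first example is the *randomised-response bet*. Let $c_\epsilon=\coth(\epsilon/2)$ and $\lambda\le1/(2c_\epsilon)$. The bet reads one bit, forms its unbiased $\epsilon$-DP randomised-response estimate $\hat x\in\{(1\pm c_\epsilon)/2\}$, and outputs $F=1+\lambda(m-\hat x)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\rho_B(\mu)\ge\lambda(m-\mu)-\lambda^2c_\epsilon^2.\tag{4}$$
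Hence $\mathrm g_\epsilon(\mu,m)>0$ for $\mu<m$. Theorem 9 shows that it is finite, and no earlier proof uses finiteness.

**Theorem 4 (Regret lower bound).** Let $\beta\in[1/2,1]$. Every consistent, $\beta$-robust, $\epsilon$-global DP policy satisfies, on every Bernoulli environment,
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\pi,\nu)}{\log T}\ge C_\beta(\nu):=\sum_{a:\Delta_a>0}\Delta_a\left(\frac{\beta}{\mathrm d_\epsilon(\mu_a,\mu^\star)}+\frac{1-\beta}{\mathrm g_\epsilon(\mu_a,\mu^\star)}\right).$$
If the policy is also horizon-free and $\beta<1$, the right-hand side can be replaced by $\sum_{a:\Delta_a>0}\Delta_a/\mathrm g_\epsilon(\mu_a,\mu^\star)$.

**Implications of Theorem 4.**

(a) The case $\beta=1$ is the lower bound of Azize et al. (2025). By Theorem 9, $\mathrm g_\epsilon\le\mathrm d_\epsilon$, and the ratio $\mathrm d_\epsilon/\mathrm g_\epsilon$ is unbounded. So for $\beta<1$ the new bound can be larger by an arbitrary factor.

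(b) For $\beta<1$, a policy must know the horizon to attain $C_\beta(\nu)$ whenever $\mathrm g_\epsilon<\mathrm d_\epsilon$ for some arm.

The proof counts separately the pulls before and after $t_0=\lceil T^{\beta'}\rceil$. Fix a suboptimal arm $a$. The early pulls are controlled by the double change of environment of Azize et al. (2025). Appendix B gives that argument in the form we need.

**Lemma 5 (Early pulls).** If $\pi$ is consistent and $\epsilon$-global DP, and $0<\beta'\le1$, then $\liminf_T\mathbb E[N_a(t_0)]/\log T\ge\beta'/\mathrm d_\epsilon(\mu_a,\mu^\star)$.

**Proposition 6 (Late pulls).** If $\pi$ is $\beta$-robust and $\epsilon$-global DP, and $\beta<\beta'<1$, then
$$\liminf_{T\to\infty}\frac{\mathbb E[N_a(T)-N_a(t_0)]}{\log T}\ge\frac{1-\beta'}{\mathrm g_\epsilon(\mu_a,\mu^\star)}.$$

*Proof.* Put $m=\mu^\star$ and $n_T=\mathbb E[N_a(T)-N_a(t_0)]$. It suffices to consider subsequences on which $n_T=O(\log T)$. For large $T$, we have $\overline{\mathrm{Reg}}_T(\pi)\le t_0$.

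*Step 1: Building a bet from the policy.* The bet looks at its first input and ignores it. It draws $\sigma$ uniformly from $\{t_0+1,\dots,T\}$ and simulates $\pi$, sampling all arms other than $a$ from $\nu$. The reward of arm $a$ is produced in three stages.

- In rounds $t\le t_0$, it is sampled from $\nu$.
- In rounds $t_0<t\le\sigma'$, it is the next input of the bet, which looks exactly when $a_t=a$. Here $\sigma'$ is the earlier of $\sigma$ and the round of the $t_0$-th pull of $a$ after round $t_0$.
- After round $\sigma'$, the bet takes no more inputs and finishes the simulation with arm $a$ paying $1$.

Let $G$ be the number of rounds $t>\sigma'$ with $a_t\ne a$. The stake and payoff are
$$\lambda=\frac1{5t_0},\qquad F=\lambda\big(t_0+(1-m)G\big)\in[1/5,T].$$

*Step 2: Privacy.* Fix $\sigma$ and the rewards sampled by the bet. The output is then a function of the simulated action sequence. For a fixed action sequence, changing one input changes at most one observed reward. So (1) gives $\epsilon$-DP.

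*Step 3: Fairness.* If the inputs depend on earlier looks, the simulated environment is an adaptive adversary. The other arms have means at most $m$, so
$$t_0\ge\mathbb E\sum_{t\le T}\mathbf 1\{a_t\ne a\}(x_{t,a}-m)\ge-2t_0+\mathbb E\sum_{t_0<t\le\sigma'}(x_{t,a}-m)+(1-m)\mathbb EG.$$
The term $-2t_0$ accounts for the first stage and for the at most $t_0$ pulls of $a$ in the second. Including the ignored input,
$$(1-m)\mathbb EG\le3t_0+1+\mathbb E\sum_{i\le\tau}(m-x_i).$$
Since $\lambda(4t_0+1)\le1$, this gives (3).

*Step 4: The rate.* With $\mathrm{Ber}(\mu_a)$ inputs, couple the simulation with a run of $\pi$ on $\nu$ that is independent of $\sigma$. The two agree until the first pull of $a$ after $\sigma'$. In particular, $\mathbb EN\le1+n_T$.

Let $k=\lfloor T/\log^3T\rfloor$. Suppose that $\sigma+k\le T$, and that the run on $\nu$ pulls $a$ fewer than $t_0$ times after round $t_0$ and never in $(\sigma,\sigma+k]$. Then $G\ge k$. These conditions fail with probability at most
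$$\frac{n_T}{t_0}+\frac{k(n_T+1)}{T-t_0}=o(1).$$
As $F\ge1/5$, we get $\mathbb E\log F\ge(1-\beta'-o(1))\log T$. Therefore
$$\mathrm g_\epsilon(\mu_a,m)\ge\frac{(1-\beta'-o(1))\log T}{1+n_T}.\qquad\blacksquare$$

*Proof of Theorem 4.* For $\beta=1$, use Lemma 5 with $\beta'=1$. For $\beta<1$, add the two bounds and let $\beta'\downarrow\beta$.

If the policy is horizon-free, apply Proposition 6 at the horizons $T_0=T$ and $T_{j+1}=\lceil T_j^{\beta'}\rceil$. The first $k$ intervals $(T_{j+1},T_j]$ contain at least $(1-\beta'^{\,k}-o(1))\log T/\mathrm g_\epsilon(\mu_a,\mu^\star)$ expected pulls of $a$. Let $k\to\infty$. $\blacksquare$

## 4. Algorithm Design and Regret Analysis

DP-Audit uses a *base policy*. For each subset of the arms, the base must be $\epsilon$-global DP and have worst-case pseudo-regret at most $R_T$.

Tsallis-INF has pseudo-regret $O(\sqrt{KT})$ against adaptive adversaries (Zimmert and Seldin, 2021). Passing its observations through randomised response makes it $\epsilon$-global DP and divides all expected reward differences by $c_\epsilon$. So we may take $R_T=O(c_\epsilon\sqrt{KT})$.

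The second input is a tolerance $\Gamma\in[\sqrt T,T]$. Set
$$L=\log T,\quad\eta=L^{-1/8},\quad s=\log L,\quad n_\star=\lceil L^2\rceil,\quad w=\Gamma/L^3.$$
If $s<2$, or $\eta^2c_\epsilon>1/2$, or $KL^4>\Gamma$, the policy simply runs the base. This concerns only finitely many $T$.

A *private mean from $n$ pulls* is the sum of $n$ fresh rewards plus $\mathrm{Lap}(1/\epsilon)$ noise, divided by $n$. The *size* of a bet is $\max\{n,1/\lambda,\sup|\log F|\}$.

---

**Algorithm 1: DP-Audit.** Make attempts $j=1,2$ as below. If both are abandoned, run the base on all arms. Halt after round $T$.

1. **Estimate.** Compute a private mean $\tilde\mu_a$ of each arm, from $\lceil\sqrt L\rceil$ pulls if $j=1$ and from $n_\star$ pulls if $j=2$. Let $b$ maximise $\tilde\mu_a$, and set
$$S=\{a:\tilde\mu_a\ge\tilde\mu_b-2\eta\},\quad m=\eta\lfloor\tilde\mu_b/\eta\rfloor-4\eta,\quad y_a=\eta\lceil\tilde\mu_a/\eta\rceil+2\eta.$$
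Abandon unless $0<m<1$ and $0<y_a<m$ for all $a\notin S$.

2. **Confirm** (only if $j=1$).
   - For each $a\in S$, compute a private mean from $n_\star$ pulls. Abandon unless it is within $2\eta$ of $\tilde\mu_b$.
   - For each $a\notin S$, let $n_a=\left\lceil\frac{\log(\Gamma/\eta)}{(1-\eta)\mathrm d_\epsilon(y_a,m)}\right\rceil$. Abandon if $n_a>n_\star$. Otherwise compute a private mean from $n_a$ pulls, and abandon if it exceeds $y_a$.

3. **Audit** arm $b$ and the arms outside $S$.
   - For $a\notin S$, choose a bet $B_a$ at level $m$ and of size at most $s$, whose rate at $y_a$ is within $\eta$ of the supremum over such bets. Its inputs are rewards of arm $a$.
   - Let $B_b$ be the randomised-response bet at level $1-m$ with stake $\eta^2$. Its inputs are $1-x_{t,b}$.
   - Give each audited arm a wealth $W_a=w$ and a copy of its bet, whose stake we call $\lambda_a$. Start a fresh copy of the base on $S$.
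   - In each round, draw $u_t$ uniformly from $[0,1)$. An audited arm $a$ *ticks* if $0\le u_t-(a-1)/K<1/(\lambda_aW_a)$.
   - If $a$ ticks, the round supplies the next input of its bet. Pull $a$ if the bet looks. Every round without a look is played by the base.
   - When a copy of $B_a$ stops with payoff $F$, set $W_a\leftarrow\max\{W_aF,w\}$ and start a new copy.
   - Abandon as soon as some arm has had $n_\star$ ticks.

---

The algorithm is well defined. We have $1/(\lambda_aW_a)\le L^4/\Gamma\le1/K$, so at most one arm ticks per round. Bets of size $2$ exist at every level, for example $n=1$ and $\lambda=F=1/2$. The pair $(y_a,m)$ lies on a finite grid, so $B_a$ can be fixed in advance for each of its values.

**Algorithm Design.** Monitoring discarded arms and switching to an adversarial policy is the approach of Bubeck and Slivkins (2012), Auer and Chiang (2016), and Chen et al. (2026). A short estimate followed by a confirmation is used by Jin et al. (2021). Two choices make the constant exact.

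(a) *Confirmation stops at error probability $1/\Gamma$, rather than $1/T$.* The audit repairs a wrong elimination at expected cost $o(\Gamma)$.

(b) *The tick probability is inversely proportional to a wealth.* By fairness, the expected cumulative advantage of a discarded arm is paid for out of its wealth. In a Bernoulli environment, the wealth grows exponentially in the number of looks, so the audit is cheap. This rule draws on Kelly (1956), on the MED policy (Honda and Takemura, 2011), and on log-barrier updates (Wei and Luo, 2018).

**Proposition 7 (Privacy).** DP-Audit is $\epsilon$-global DP.

**Theorem 8 (Regret upper bounds).** For every $T\ge2$ and $\Gamma\in[\sqrt T,T]$,
$$\overline{\mathrm{Reg}}_T(\text{DP-Audit})\le3R_T+\frac{5\Gamma}{\log T}.\tag{5}$$
If $\log\Gamma/\log T\to\beta$, then on every Bernoulli environment,
$$\mathrm{Reg}_T(\text{DP-Audit},\nu)\le C_\beta(\nu)\log T+o(\log T).\tag{6}$$

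**Comments.** (a) With $\Gamma=T^\beta$ and the base above, DP-Audit is consistent and $\beta$-robust. Thus $C_\beta(\nu)$ is the exact optimal constant for every $\beta\in[1/2,1]$, which answers Q2.

(b) Any $\Gamma=T^{1-o(1)}$ gives the constant $\sum_a\Delta_a/\mathrm d_\epsilon(\mu_a,\mu^\star)$ together with $o(T)$ adversarial pseudo-regret. This answers Q1.

(c) If the base is guaranteed only against oblivious adversaries, (5) holds against those adversaries. With $\Gamma=\sqrt T$ and the base of Asi et al. (2025), the bound is $O(\sqrt{KT/\epsilon}+1/\epsilon)$ for $1/T\le\epsilon\le1$. This removes the $\log^2T$ factor of Chen et al. (2026). Their stochastic bound holds in finite time, whereas (6) is asymptotic.

**Proof Sketch.** Confirming arm $a$ takes about $\log\Gamma/\mathrm d_\epsilon$ pulls. Its audit takes about $\log(T/\Gamma)/\mathrm g_\epsilon$ pulls, because ticks become unlikely once the wealth has grown from $w$ to beyond $T$. For (5), the fairness inequalities of successive bets telescope. Complete proofs are in Appendices C and D.

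## 5. The Value of $\mathrm g_\epsilon$

We now compare the supremum in Definition 3 with the closed-form quantity (2).

**Theorem 9 (Bounds on $\mathrm g_\epsilon$).** Let $0\le\mu<m<1$, $\Delta=m-\mu$, and $\ell=1+\log\frac{1-\mu}{\Delta}$.

(i) For every $\epsilon>0$, we have $0<\mathrm g_\epsilon(\mu,m)\le\mathrm d_\epsilon(\mu,m)$.

(ii) There is a universal constant $C$ such that, for $\epsilon\le1$ and $\chi=1+C\ell^{-1/9}$,
$$\chi^{-1}\,\mathrm d_{\epsilon/\ell}(\mu,m)\le\mathrm g_\epsilon(\mu,m)\le\chi\,e^{4\sqrt\epsilon}\,\mathrm d_{\epsilon/\ell}(\mu,m).$$

(iii) If $\mu$ and $m$ stay in a compact subset of $(0,1)$ and $\Delta\to0$, then $\mathrm g_\epsilon(\mu,m)/\mathrm d_{\epsilon/\ell}(\mu,m)\to1$, uniformly over $\epsilon>0$.

**Discussions.** (a) In the setting of (iii), with $\epsilon=o(\Delta_a)$, the contribution of arm $a$ to $C_\beta(\nu)$ is
$$(1+o(1))\,\frac{\beta+(1-\beta)\log(1/\Delta_a)}{\epsilon}.$$

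(b) By (7) in Appendix E, $\mathrm d_{\epsilon/\ell}$ is at least a constant times $\min\{\Delta^2,\epsilon\Delta/\ell\}$ when $\epsilon\le1$. Hence $C_{1/2}(\nu)=O(\sum_a(1/\Delta_a+\ell_a/\epsilon))$, where $\ell_a$ is the value of $\ell$ at $(\mu_a,\mu^\star)$. The logarithm multiplies only the privacy term.

(c) For fixed $\epsilon\le1$ and $\mu=m/2\to0$, (7) shows that $\mathrm d_\epsilon$ has order $\epsilon\Delta$, while $\mathrm g_\epsilon=O(\epsilon\Delta/\ell)$. By the horizon-free part of Theorem 4, DP-IMED and DP-KLUCB are therefore not $\beta$-robust for any $\beta<1$.

**Proof Sketch.** For the lower bound in (ii), we build a bet that uses the sparse vector technique to stop before its wealth is exhausted. It makes about $e^\ell$ checks, so its margin must be about $\ell/\epsilon$ and its stake about $\epsilon/\ell$.

For the upper bound, we show that a policy can seldom sample an arm as slowly as a larger stake would allow. Otherwise an adversary could alter about $\ell/\epsilon$ observations and gain more than the best possible gain from that history. The complete proof is in Appendix E.

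## 6. Discussions and Future Works

The optimal Bernoulli constant under $\epsilon$-global DP is an affine function of the adversarial exponent $\beta$, and the theorem of Azize et al. (2025) gives its value at $\beta=1$.

Several questions remain. We have no closed form for $\mathrm g_\epsilon$ at a fixed gap, and we give no efficient way to find the near-optimal bets of Algorithm 1. Using the explicit bet of Lemma 13 instead gives (6) with $\mathrm d_{\epsilon/\ell}/\chi$ in place of $\mathrm g_\epsilon$, for $\epsilon\le1$. Our lower bounds use adaptive adversaries, so the optimal constant against oblivious ones may be smaller. Finally, we have not optimised the $o(\log T)$ term, and we do not give an algorithm matching the horizon-free lower bound.

## References

- H. Asi, V. Raman, K. Talwar. Faster rates for private adversarial bandits. ICML, 2025. arXiv:2505.21790.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
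- A. Azize, D. Basu. When privacy meets partial information: a refined analysis of differentially private bandits. NeurIPS, 2022.
- A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613, 2025.
- S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
- K. Chen, C. Zhao, Y. Wu, V. Y. F. Tan. Best-of-both-worlds bandits under global differential privacy. arXiv:2612.34531, 2026.
- D. Durfee. Unbounded differentially private quantile and maximum estimation. NeurIPS, 2023.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- J. Honda, A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*, 2011.
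- B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz, A. Ramdas. Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952, 2026.
- T. Jin, P. Xu, X. Xiao, Q. Gu. Double explore-then-commit: asymptotic optimality and beyond. COLT, 2021.
- J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.
- C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592, 2026.
- M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. PVLDB, 2017.
- N. Mishra, A. Thakurta. (Nearly) optimal differentially private stochastic multi-arm bandits. UAI, 2015.
- T. Sajed, O. Sheffet. An optimal private stochastic-MAB algorithm based on optimal private stopping rule. ICML, 2019.
- R. Shariff, O. Sheffet. Differentially private contextual linear bandits. NeurIPS, 2018.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
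- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

## Appendix A. Outline

- Appendix B proves Lemma 5.
- Appendix C proves Proposition 7.
- Appendix D proves Theorem 8.
- Appendix E proves Theorem 9.

## Appendix B. Lower Bound Proof

*Proof of Lemma 5.* Fix $\mu_a\le z\le\mu^\star<y<1$ and $\delta\in(0,1)$. Put
$$D=\epsilon(z-\mu_a)+\mathrm{kl}(z,y),\qquad n=\left\lfloor\frac{(1-\delta)\log t_0}{D+\delta}\right\rfloor.$$
For $x\in\{0,1\}^n$, let $f(x)$ be the probability of $\{N_a(t_0)\le n\}$ when the first $n$ pulls of $a$ return $x$ and the other arms follow $\nu$. Applying (1) to each action sequence in this event gives $f(x)\le e^{\epsilon\|x-x'\|_1}f(x')$.

Let $(X_i,X_i')_{i\le n}$ be i.i.d. pairs of bits with $X_i\le X_i'$ and means $\mu_a$ and $z$. Let $\Lambda$ be the likelihood ratio of $\mathrm{Ber}(z)^n$ to $\mathrm{Ber}(y)^n$ at $X'$. By the law of large numbers, with probability $1-o(1)$,
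$$e^{\epsilon\|X-X'\|_1}\Lambda\le e^{n(D+\delta)}\le t_0^{1-\delta}.$$
Let $\nu'$ be $\nu$ with the mean of $a$ raised to $y$. Then
$$\mathbb P_\nu(N_a(t_0)\le n)=\mathbb Ef(X)\le o(1)+t_0^{1-\delta}\,\mathbb E[f(X')/\Lambda]\le o(1)+t_0^{1-\delta}\,\mathbb P_{\nu'}(N_a(t_0)\le n).$$
The last probability is at most $\mathrm{Reg}_T(\pi,\nu')/((y-\mu^\star)(t_0-n))$. By consistency, the right-hand side tends to zero, so $\mathbb E_\nu N_a(t_0)\ge(1-o(1))n$. Let $\delta\downarrow0$ and $y\downarrow\mu^\star$, and optimise over $z$. $\blacksquare$

## Appendix C. Privacy Analysis

*Proof of Proposition 7.* Extend the output to a transcript containing the actions, the private means, the variables $u_t$, and the looks, stopping times and payoffs of all bets. The transcript determines all parameters. It also determines the single component that receives each observed reward: a private mean, a copy of a bet, or a copy of the base.

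The components use independent randomness. For a fixed reward list, the density of a transcript is therefore a product of one factor per component and a factor free of the rewards. Changing one reward changes only one component's factor, by at most $e^\epsilon$:

- For a private mean, this is the Laplace mechanism.
- For a completed bet, it is the privacy requirement of Definition 3.
- For a bet interrupted after $i$ steps, the factor is the probability that $\tau>i$ with the given first $i$ decisions. This is an event of its private output.
- For the base, it is (1).

Integrating out everything except the actions gives the claim. $\blacksquare$

## Appendix D. Regret Analysis Proof

### D.1 Adversarial environments

**Lemma 10 (Soundness of the audit).** Condition on the past at the start of an audit stage, and let $I$ be the set of its rounds. Against any adaptive adversary,
$$\mathbb E\sum_{t\in I}(x_{t,a}-m)\le wn_\star\quad(a\notin S),\qquad\mathbb E\sum_{t\in I}(m-x_{t,b})\le wn_\star.$$

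*Proof.* We treat $a\notin S$. The proof for $b$ is the same with complemented bits and level $1-m$.

The event $\{t\in I\}$ and the current wealth are determined before round $t$, and $u_t$ is independent of these and of $x_t$. So the expectation equals
$$\mathbb E\sum_kW^{(k)}\lambda_a\sum_i\big(x^{(k)}_i-m\big),$$
where $W^{(k)}$ is the wealth during copy $k$ of $B_a$, and the $x_i^{(k)}$ are the inputs of that copy.

At most $n_\star$ copies receive an input. After the stage ends, feed fictitious ones until exactly $n_\star$ copies have finished. This can only increase the sum.

Now fix all randomness except that of copy $k$, including the adversary's. Then $W^{(k)}$ is fixed. Until it stops, the copy affects the rest of the interaction only through its look decisions. Each of its inputs is therefore a function of its earlier decisions, and (3) applies. Copy $k$ contributes at most
$$\mathbb E\big[W^{(k)}(1-F_k)\big]\le\mathbb E\big[W^{(k)}-W^{(k+1)}+w\big].$$
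The initial wealth is $w$ and the final wealth is at least $w$. Summing over $k$ proves the lemma. $\blacksquare$

*Proof of (5).* The bound is immediate if the policy only runs the base. Otherwise, the estimation and confirmation stages take at most $3Kn_\star$ rounds in total, and each audit stage has at most $Kn_\star$ looks.

The reward vectors in the rounds given to a copy of the base, padded with zero vectors, come from an adaptive adversary. So in one audit stage, the pseudo-regret against any arm of $S$ is at most $R_T+Kn_\star$. For $a\notin S$, write
$$x_{t,a}-x_{t,a_t}=(x_{t,a}-m)+(m-x_{t,b})+(x_{t,b}-x_{t,a_t}).$$
By Lemma 10, this adds at most $2wn_\star$. With two attempts and the final run of the base, the total is at most $3R_T+5Kn_\star+4wn_\star$. Since $L\ge e^2$ and $KL^4\le\Gamma$, the last two terms sum to at most $5\Gamma/L$.

If the reward table is fixed in advance, the ticks, the looks and the end of the stage do not depend on the actions of the base. Conditionally on them, the base faces a fixed table. This proves Comment (c) as well. $\blacksquare$

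### D.2 Bernoulli environments

From now on, $\nu$ and $\epsilon$ are fixed and $T$ is large.

**Lemma 11 (Cost of the audit).** Suppose that an audited arm supplies i.i.d. Bernoulli inputs. Suppose also that its bet has length at most $s$, $|\log F|\le s$, stake $\lambda\ge1/L$, and rate $\rho\ge2\eta^3$ on these inputs. Then the expected number of looks is at most
$$(1+o(1))\frac{\log(T/\Gamma)+O(\sqrt L)}{\rho}+2s,$$
and the arm reaches $n_\star$ ticks with probability at most $T^{-2}$. The error terms are uniform over such bets.

*Proof.* Generate the inputs and the randomness of copies $k=0,1,\dots$ in advance. Their pairs $(N_k,F_k)$ are i.i.d. and independent of $(u_t)$, and $W^{(k)}\ge w\prod_{j<k}F_j$. Given these data, a union bound over rounds shows that copy $k$ receives an input with probability at most $\min\{1,T/(\lambda W^{(k)})\}$.

Let $\gamma=\mathbb E\log F=\rho\,\mathbb EN$ and $\theta=\eta^4=L^{-1/2}$. Hoeffding's lemma gives $\mathbb EF^{-\theta}\le e^{-\theta\gamma'}$, where $\gamma'=\gamma-\theta s^2/2$. Since $\gamma\ge2\eta^3$, we have $\gamma'=(1-o(1))\gamma$.

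Put $\Lambda=\log(TL/w)=\log(T/\Gamma)+4\log L$. Using $\min\{1,y\}\le y^\theta$,
$$P_k:=\mathbb E\min\{1,T/(\lambda W^{(k)})\}\le\min\{1,e^{\theta(\Lambda-k\gamma')}\}.$$
As $N_k$ is independent of $W^{(k)}$, the expected number of looks is at most
$$\mathbb EN\sum_kP_k\le\mathbb EN\left(\frac{\Lambda+1/\theta}{\gamma'}+2\right).$$
This gives the first claim.

Reaching $n_\star$ ticks requires copy $k=\lfloor n_\star/s\rfloor-1$ to receive an input. For this $k$, we have $\theta k\gamma'\ge L^{9/8}/s$ and $\theta\Lambda=O(\sqrt L)$. Hence $P_k\le T^{-2}$. $\blacksquare$

**Lemma 12 (The selected bet is nearly optimal).** Let $a$ be suboptimal and fix $0<g'<\mathrm g_\epsilon(\mu_a,\mu^\star)$. For large $T$, if $0\le\mu^\star-m\le6\eta$ and $|y_a-\mu_a|\le4\eta$, then $\rho_{B_a}(\mu_a)\ge g'$.

*Proof.* Fix a bet $B$ at level $\mu^\star$, with stake $\lambda$, length $n$ and $\rho_B(\mu_a)>g'$. For large $T$, subtracting $\lambda n(\mu^\star-m)$ from its payoff gives a bet $B'$ at level $m$ of size at most $s$. Moreover, $\rho_{B'}(\mu_a)=\rho_B(\mu_a)-o(1)$.

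For any bet of size at most $s$, runs with means $y_a$ and $\mu_a$ can be coupled to agree with probability at least $1-s|y_a-\mu_a|$. Since $1\le N\le s$ and $|\log F|\le s$, the two rates differ by at most $3s^3|y_a-\mu_a|=o(1)$. The choice of $B_a$ then gives $\rho_{B_a}(\mu_a)\ge\rho_{B'}(\mu_a)-o(1)$. $\blacksquare$

*Proof of (6).* Fix a suboptimal arm $i$ and $0<g'<\mathrm g_\epsilon(\mu_i,\mu^\star)$. Take $T$ so large that $\eta\le\epsilon$ and distinct means differ by more than $12\eta$.

*Step 1: Accurate estimates.* Call a private mean *accurate* if it is within $\eta$ of the true mean. By Hoeffding's inequality and the Laplace tail, a private mean from $n$ pulls is inaccurate with probability at most $3e^{-n\eta^2/2}$. This is at most $\delta_T:=3e^{-L^{1/4}/2}$ for $n\ge\sqrt L$, and at most $T^{-2}$ for $n=n_\star$. Note that $n_\star\delta_T\to0$.

Let $G_j$ be the event that all means in the estimation stage of attempt $j$ are accurate. On $G_j$, the set $S$ is exactly the set of optimal arms, and
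$$\mu^\star-6\eta\le m\le\mu^\star-3\eta,\qquad\mu_a+\eta\le y_a\le\mu_a+4\eta.$$
So the estimation stage does not abandon the attempt.

On $G_j$, Lemma 11 applies to every audited arm. For $a\notin S$, this follows from Lemma 12. For $b$, (4) gives a rate of at least $3\eta^3-c_\epsilon^2\eta^4\ge2\eta^3$. The audit stage therefore abandons with probability at most $KT^{-2}$.

*Step 2: The first attempt on $G_1$.* By continuity of (2), $n_a=(\beta+o(1))L/\mathrm d_\epsilon(\mu_a,\mu^\star)$ for $a\notin S$. In particular, $\sqrt L\le n_a\le n_\star$. Confirmation succeeds whenever its means are accurate, so it fails with probability at most $K\delta_T$.

The base plays only optimal arms. By Lemmas 11 and 12, the expected number of pulls of $i$ is at most
$$\left(\frac{\beta}{\mathrm d_\epsilon(\mu_i,\mu^\star)}+\frac{1-\beta}{g'}+o(1)\right)L.$$

*Step 3: The first attempt outside $G_1$.* Estimation, confirmation and looks pull $i$ at most $3n_\star$ times. They contribute at most $3n_\star K\delta_T=o(1)$.

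It remains to count pulls made by the base, which require that $i\in S$ and that confirmation succeeds. Inaccurate confirmation means of arms in $S$ have probability at most $KT^{-2}$, and so contribute $o(1)$.

Otherwise, every arm in $S$ has its true mean within $3\eta$ of $\tilde\mu_b$. All these means then equal $\mu_i$, and $m\le\mu_i$. Hence a fixed optimal arm $a^\star$ lies outside $S$ and has passed its test.

We bound the probability of this test error. Condition on an estimation stage with $a^\star\notin S$ and $m\le\mu^\star$. Write $y=y_{a^\star}$, $n=n_{a^\star}$, and $\varphi(u)=-uy-\log(1-m+me^{-u})$. For $0\le u<\epsilon$, Chernoff's method bounds the probability of passing by
$$\frac{e^{-n\varphi(u)}}{1-u^2/\epsilon^2}.$$
Take $u=(1-\eta)u^\star$, where $u^\star$ attains the maximum in (2). The function $\varphi$ is concave and vanishes at zero, so this bound is at most $\eta^{-1}e^{-(1-\eta)n\mathrm d_\epsilon(y,m)}\le1/\Gamma$.

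When the error occurs, Lemma 10 applied to $a^\star$ gives $\Delta_i\,\mathbb E|I|\le(\mu^\star-m)\,\mathbb E|I|\le wn_\star$. The contribution to $\mathbb EN_i(T)$ is at most $wn_\star/(\Gamma\Delta_i)=o(1)$.

*Step 4: Later stages.* The second attempt is reached with probability $O(\delta_T+T^{-2})$. If $G_2$ holds and the attempt is not abandoned, it pulls $i$ at most $2n_\star$ times. The remaining cases have probability $O(T^{-2})$. The total contribution is $o(1)$.

Let $g'\uparrow\mathrm g_\epsilon(\mu_i,\mu^\star)$, multiply by $\Delta_i$, and sum over the suboptimal arms. $\blacksquare$

## Appendix E. Proof of the Bounds on $\mathrm g_\epsilon$

Fix $\mu<m$ and omit these arguments from $\mathrm d$ and $\mathrm g$. Put $v=m(1-m)$ and $\sigma^2=\mu(1-\mu)$, so that $|\sigma^2-v|\le\Delta$. Define
$$q_\lambda=\max_{0\le u\le\lambda}\{u\Delta-u^2v/2\}.$$
Then $q_{c\lambda}\ge cq_\lambda$ for $c\in[0,1]$, and $q_\lambda\ge\lambda\Delta/2$ for $\lambda\le\Delta/v$.

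The function maximised in (2) has value $0$ and slope $\Delta$ at $u=0$. Its second derivative lies in $[-ve^{u},-ve^{-u}]$. Integrating twice and rescaling $u$ gives
$$e^{-\lambda}q_\lambda\le\mathrm d_\lambda\le e^\lambda q_\lambda.\tag{7}$$

### E.1 An explicit bet

The stopping rule below is AboveThreshold (Dwork and Roth, 2014) for monotone queries (Lyu et al., 2017), with exponential noise as in Durfee (2023). Chen et al. (2026) also monitor eliminated arms with AboveThreshold. In this subsection, $O(\cdot)$ hides only universal constants.

**Lemma 13 (Sparse-vector bet).** There is a universal $C_0\ge4$ with the following property. Let $\epsilon\le1$, $0<\kappa\le1/(2C_0)$, and
$$\lambda_0=\frac{\epsilon}{\max\{\ell/(1-7\kappa),\ \kappa^{-8}\}}.$$
Then $\mathrm g_\epsilon\ge(1-C_0\kappa)\,q_{\lambda_0}$.

*Proof.* *Step 1: Construction.* Set
$$\lambda=\min\{\lambda_0,\Delta/v\},\quad A=\epsilon/\lambda,\quad\gamma=\kappa^6,\quad h=\left\lceil\frac1{\epsilon(1-\mu)}\right\rceil,\quad M=\left\lceil\frac{\gamma}{\lambda\Delta h}\right\rceil,\quad n=hM.$$
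Then $q_{\lambda_0}=\lambda\Delta-\lambda^2v/2$. Since $\lambda\Delta h\le\lambda(1-\mu)h\le2/A\le\gamma$, we have
$$\gamma\le n\lambda\Delta\le2\gamma,\qquad M\le\frac{2\gamma A(1-\mu)}{\Delta}\le\gamma Ae^\ell.$$

The bet has stake $\lambda$ and looks at every input. Let $D_i=\lambda\sum_{j\le i}(x_j-m)$. Draw independently:

- an exponential variable $\zeta$ with mean $1/(\kappa A)$;
- exponential variables $\xi_1,\xi_2,\dots$ with mean $1/((1-2\kappa)A)$;
- a Laplace variable $Z$ with scale $1/(\kappa A)$.

Let $\tau$ be the first multiple $jh$, with $1\le j<M$, such that $D_{jh}+\xi_j\ge1-3\kappa+\zeta$. If there is none, let $\tau=n$. The payoff is
$$F=\min\{2,\max\{\kappa,1+Y\}\},\qquad Y=-D_\tau-Z-\frac2{\kappa A}.$$

*Step 2: Privacy.* Changing one input moves every $D_i$ by $0$ or $\lambda$, always in the same direction. Consider the event $\{\tau=jh\}$. If the sums increase, adding $\lambda$ to both $\zeta$ and $\xi_j$ preserves this event. If they decrease, adding $\lambda$ to $\xi_j$ preserves it.

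These shifts reduce the noise density by a factor of at most $e^{\kappa\epsilon+(1-2\kappa)\epsilon}$. So $\tau$ is $(1-\kappa)\epsilon$-DP. Given $\tau$, the value $D_\tau+Z$ is $\kappa\epsilon$-DP, and the total is $\epsilon$.

*Step 3: Fairness.* As the bet always looks, it suffices to consider fixed inputs. It did not stop at $\tau-h$, and $D_0=0$. Hence
$$D_\tau\le1-3\kappa+\zeta+\lambda h(1-m)\le1-3\kappa+\zeta+2/A.$$
Since $2/A+2/(\kappa A)\le2\kappa$, this gives $\kappa-1-Y\le\zeta+Z$. Therefore $F\le1+Y+(\zeta+Z)_+$. Using $\mathbb E(\zeta+Z)_+\le2/(\kappa A)$, we obtain $\mathbb EF\le1-\mathbb ED_\tau$, which is (3).

*Step 4: Growth.* Let the $n$ inputs be i.i.d. $\mathrm{Ber}(\mu)$, and put $Y^\circ=-D_n-Z-2/(\kappa A)$. We have $1/(\kappa A)\le\kappa\gamma$, $\lambda\le\kappa^8$, and $n\lambda^2v\le2\gamma$. It follows that
$$\mathbb EY^\circ=n\lambda\Delta-O(\kappa\gamma),\qquad\mathbb E(Y^\circ)^2\le n\lambda^2v+O(\kappa\gamma).$$
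The fourth central moment of $D_n$ is at most $3(n\lambda^2\sigma^2)^2+n\lambda^4\sigma^2=O(\gamma^2)$. Hence $\mathbb E|Y^\circ|^3=O(\gamma^{3/2})=O(\kappa^3\gamma)$.

Stopping early requires either $\max_iD_i\ge\kappa$, or $\xi_j\ge1-4\kappa$ for some $j<M$. The walk $D_i$ has negative drift, so Doob's inequality for fourth moments and a union bound give
$$\mathbb P(\tau<n)\le O(\gamma^2/\kappa^4)+\gamma Ae^{\ell-(1-6\kappa)A}=O(\kappa^2\gamma).$$
The last step uses $\ell\le(1-7\kappa)A$ and $Ae^{-\kappa A}\le2/(\kappa^2A)\le2\kappa^6$.

For all real $y$,
$$\log\min\{2,\max\{\kappa,1+y\}\}\ge y-y^2/2-8|y|^3\log(1/\kappa).$$
On $[-1/2,1]$ this follows from Taylor's formula. For $y>1$ the right side is at most $1/2$, and for $y<-1/2$ it is at most $\log\kappa$.

Apply this inequality to $Y^\circ$. Replacing $Y^\circ$ by $Y$ matters only on $\{\tau<n\}$, where it changes the left side by at most $\log(2/\kappa)$. Hence
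$$\mathbb E\log F\ge nq_{\lambda_0}-O(\kappa\gamma).$$
Since $nq_{\lambda_0}\ge\gamma/2$ and $N\le n$, the lemma follows for a large enough $C_0$. $\blacksquare$

### E.2 Larger stakes do not help

In this subsection, $\epsilon\le1$ and $\ell\ge\ell_0$, where $\ell_0$ is a large universal constant. Set
$$\kappa=\ell^{-1/9},\quad\theta=4\sqrt\epsilon,\quad n=\left\lfloor\frac{(1-\kappa)\ell}{\epsilon}\right\rfloor,\quad\bar\lambda=\frac{(1+6\kappa)(1-\mu)e^\theta}{(1-m)\,n}.$$
We have $(1-m)/\Delta=e^{\ell-1}-1$ and $(1-2\kappa)\ell\le\epsilon n\le(1-\kappa)\ell$. So we can choose $\ell_0$ such that
$$\kappa\le\frac16,\qquad e^{-\epsilon n}\le\frac\kappa2,\qquad\frac{48\Delta e^{\epsilon n}}{\kappa^4(1-m)}\le\kappa,\qquad\bar\lambda\le(1+10\kappa)e^\theta\frac\epsilon\ell.\tag{8}$$

Let $\nu$ have two arms: arm $a$ with mean $\mu$, and another arm with mean $m$. Fix an $\epsilon$-global DP policy and write $p_t=\pi_t(a\mid H_{t-1})$. Consider adversaries that control arm $a$ and leave the other arm i.i.d. Define the best remaining gain
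$$V_t=\sup\ \mathbb E\Big[\sum_{j>t}\mathbf 1\{a_j\ne a\}(x_{j,a}-m)\ \Big|\ H_t\Big],\qquad U_t=V_t+\kappa\Delta t.$$
Paying $1$ in every round shows that $V_t\ge0$. Also $V_t\le T$, $V_T=0$, and $V_0\le\overline{\mathrm{Reg}}_T(\pi)$.

Let $\mathbb E^z$ average over round $t$ when arm $a$ is $\mathrm{Ber}(z)$. The adversary may play this way for one round and optimally afterwards. Hence, for $z\le m$,
$$\mathbb E^z[V_t\mid H_{t-1}]\le V_{t-1}+(1-p_t)(m-z)\le V_{t-1}+m-z.\tag{9}$$

Call round $t$ *lazy* if $\bar\lambda\,p_tU_{t-1}<1$. Call it *$u$-lazy* if in addition $u\le U_{t-1}<(1+\kappa)u$. Both properties are determined by $H_{t-1}$. The next lemma is in the spirit of the logarithmic lower bound for private counting of Dwork et al. (2010).

**Lemma 14 (Lazy rounds are rare).** If $u\ge(n+1)/\kappa$, the expected number of $u$-lazy rounds under $\nu$ is at most $\dfrac{12\,e^{\epsilon n}u}{\kappa^3(1-m)}$.

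*Proof.* Split time into windows of $\lceil\kappa u/\Delta\rceil$ rounds, truncating the last one at $T$. A $u$-lazy round $t$ satisfies $\kappa\Delta(t-1)<2u$, so at most $3/\kappa^2$ windows can contain one. Put
$$k=\left\lceil\frac{(1+5\kappa)u}{1-m}\right\rceil\le\frac{(1+6\kappa)u}{1-m}.$$
Fix a history $H_{t-1}$ of positive probability for which $t$ is $u$-lazy. Let $P$ be the law of its continuation under $\nu$. We claim that
$$P(\text{fewer than }k\text{ rounds from }t\text{ to the end of its window are }u\text{-lazy})\ge\tfrac\kappa2e^{-\epsilon n}.\tag{10}$$

*Step 1: An attack.* From round $t$ on, the adversary draws virtual rewards from $\nu$. It keeps a virtual history, made of the real actions and the virtual rewards. A round is *marked* if it is $u$-lazy for the virtual history. In marked rounds, arm $a$ really pays $1$. All other real rewards equal the virtual ones. A marked round is *altered* if $a$ is pulled and its virtual reward is $0$.

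The attack stops as soon as $n$ rounds have been altered, $k$ rounds have been marked, or the window ends. Afterwards, arm $a$ pays $1$ in every round. Let $Q$ be the law of the stopped virtual history.

Let $E_1$ be the event that $n$ rounds are altered. Let $E_2$ be the event that the window ends with fewer than $n$ altered and fewer than $k$ marked rounds. Outside $E_1\cup E_2$, there are $k$ marked rounds.

*Step 2: The attack must sometimes fail.* The unmarked rounds before the stop lose at most $\Delta\lceil\kappa u/\Delta\rceil\le\kappa u+1$ in expectation. Each marked round gains $1-m$ unless $a$ is pulled. A marked pull is altered with probability $1-\mu$, so the expected number of marked pulls is at most $n/(1-\mu)\le n/(1-m)$. Rounds after the stop have nonnegative gain. Therefore
$$(1+\kappa)u>V_{t-1}\ge(1+5\kappa)u\,\big(1-Q(E_1\cup E_2)\big)-n-\kappa u-1.$$
Since $n+1\le\kappa u$, we get $Q(E_1\cup E_2)\ge2\kappa/(1+5\kappa)\ge\kappa$.

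*Step 3: Transfer by privacy.* Up to the stop, the real history is a function of the virtual one and differs from it in at most $n$ rewards. Apply (1) and cancel the common positive factor from the rounds before $t$. This gives $Q\le e^{\epsilon n}P$, where histories under $P$ are marked and stopped by the same rules.

Under $P$, a marked round has $a$ pulled with reward $0$ with conditional probability at most $(1-\mu)/(\bar\lambda u)$. There are at most $k$ marked rounds, so these probabilities sum to at most $ne^{-\theta}$. The exponential Markov inequality with parameter $\theta$ gives
$$P(E_1)\le e^{-n(\theta-1+e^{-\theta})}\le e^{-n\theta^2/(2+\theta)}\le e^{-2\epsilon n}.$$
Here we used $e^{-\theta}\ge(2-\theta)/(2+\theta)$ and $\theta\le4$. By (8), $Q(E_1)\le\kappa/2$. So $Q(E_2)\ge\kappa/2$ and $P(E_2)\ge\kappa e^{-\epsilon n}/2$, which proves (10).

*Step 4: Counting.* Apply (10) at the $u$-lazy rounds numbered $1,k+1,2k+1,\dots$ within a window. Comparison with a geometric variable bounds the expected count in that window by $2ke^{\epsilon n}/\kappa$. Multiply by $3/\kappa^2$ and use $k\le2u/(1-m)$. $\blacksquare$

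**Lemma 15 (Explicit bound on late pulls).** Let $t_0=\lceil T^{\beta'}\rceil$ with $0<\beta'<1$, and suppose that $\overline{\mathrm{Reg}}_T(\pi)\le t_0$. For $z\in[\mu,m]$, put $J_z=\mathrm{kl}(\mu,z)+\bar\lambda(m-z+\kappa\Delta)$. Then, as $T\to\infty$ with the other parameters fixed,
$$J_z\,\mathbb E_\nu[N_a(T)-N_a(t_0)]\ge(1-\kappa)\log(T/t_0)-O(1).$$

*Proof.* By (9) with $z=\mu$, we have $\mathbb E_\nu U_{t_0}\le3t_0$. Since $U_T=\kappa\Delta T$, Jensen's inequality gives
$$\mathbb E_\nu\log(U_T/U_{t_0})\ge\log(T/t_0)-O(1).$$

Given $H_{t-1}$, the relative entropy between the laws of $(a_t,r_t)$ under the means $\mu$ and $z$ is $p_t\,\mathrm{kl}(\mu,z)$. Combine the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P,Q)+\log\mathbb E_Qe^f$ with (9) and $\log(1+y)\le y$. This yields
$$\mathbb E_\nu\left[\log\frac{U_t}{U_{t-1}}\,\Big|\,H_{t-1}\right]\le p_t\,\mathrm{kl}(\mu,z)+\frac{m-z+\kappa\Delta}{U_{t-1}}\le p_tJ_z+\frac{2\Delta}{U_{t-1}}\mathbf 1\{t\text{ is lazy}\}.$$

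For $t>t_0$, we have $U_{t-1}\in[\kappa\Delta t_0,2T]$. This range is covered by at most $(2/\kappa)\log(T/t_0)+O(1)$ intervals $[u,(1+\kappa)u)$. For large $T$, Lemma 14 applies to each of them. So the expected sum of the lazy terms over $t>t_0$ is at most
$$\frac{48\Delta e^{\epsilon n}}{\kappa^4(1-m)}\log(T/t_0)+O(1)\le\kappa\log(T/t_0)+O(1),$$
by (8). Summing the one-round inequality over $t_0<t\le T$ proves the lemma. $\blacksquare$

### E.3 Proof of Theorem 9

Run DP-Audit with $\Gamma=\sqrt T$ and the randomised-response Tsallis-INF base on the two-armed environment above. This policy is consistent and $1/2$-robust. By Theorem 8,
$$\limsup_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\le\frac1{2\mathrm d_\epsilon}+\frac1{2\mathrm g_\epsilon}.\tag{11}$$

*Part (i).* Positivity follows from (4). By Lemma 5 with $\beta'=1$, the left side of (11) is at least $1/\mathrm d_\epsilon$. Hence $\mathrm g_\epsilon\le\mathrm d_\epsilon$.

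*Part (ii), lower bound.* Put $\lambda=\epsilon/\ell\le1/\ell$. Apply Lemma 13 with $\kappa=\min\{\ell^{-1/9},1/(2C_0)\}$.

If $\kappa=\ell^{-1/9}$, then $\lambda_0=(1-7\kappa)\lambda$, and (7) gives
$$\mathrm g_\epsilon\ge(1-C_0\kappa)(1-7\kappa)e^{-\lambda}\,\mathrm d_\lambda.$$
Otherwise $\ell$ is bounded by a universal constant, and $\lambda_0/\lambda$ is bounded below by one. The same argument gives $\mathrm g_\epsilon\ge c\,\mathrm d_\lambda$ for a universal $c>0$. Both cases yield the claim when $C$ is large enough.

*Part (ii), upper bound.* If $\ell<\ell_0$, the minimum in (2) gives $\mathrm g_\epsilon\le\mathrm d_\epsilon\le\ell_0\,\mathrm d_\lambda$, which suffices. Now let $\ell\ge\ell_0$ and $\kappa=\ell^{-1/9}$, so that $\lambda\le\kappa$. We use the bound
$$\mathrm{kl}(\mu,z)=\int_\mu^z\frac{y-\mu}{y(1-y)}\,dy\le\frac{(z-\mu)^2}{2\mu(1-z)}\qquad(0<\mu\le z<1).\tag{12}$$

First suppose that $\lambda>\Delta/v$. Then $q_\lambda=\Delta^2/(2v)$ and $\mu\ge(1-\lambda)m$. Part (i) and (12) give $\mathrm g_\epsilon\le\mathrm{kl}(\mu,m)\le q_\lambda/(1-\lambda)$, and (7) finishes this case.

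Now suppose that $\lambda\le\Delta/v$. Add the bounds of Lemmas 5 and 15, compare with (11), and let $\beta'\downarrow1/2$. This gives
$$\mathrm g_\epsilon\le J_z/(1-\kappa)\qquad\text{for every }z\in[\mu,m].$$
Choose $z=\mu+\lambda'\sigma^2$, where $\lambda'=\lambda/(1+\lambda)$. Then $z\le m$, because $\lambda\sigma^2\le\lambda(v+\Delta)\le(1+\lambda)\Delta$.

Since $1-z\ge(1-\mu)(1-\lambda')$, (12) gives $\mathrm{kl}(\mu,z)\le\lambda\lambda'\sigma^2/2$. This also holds for $\mu=0$, where $z=0$. Using $\lambda'\ge\lambda(1-\lambda)$, $\sigma^2\ge v-\Delta$ and $\lambda v\le\Delta$, we get
$$\mathrm{kl}(\mu,z)+\lambda(m-z)\le\lambda\Delta-\frac{\lambda\lambda'\sigma^2}{2}\le q_\lambda+\lambda^2\Delta.$$
Finally, (8) and $\lambda\Delta\le2q_\lambda$ give
$$J_z\le(1+10\kappa)\,e^{4\sqrt\epsilon}\,(1+2\lambda+2\kappa)\,q_\lambda.$$
Together with (7), this proves the upper bound.

*Part (iii).* Let $\omega=\log\frac{m(1-\mu)}{\mu(1-m)}$. By the discussion after (2), $\mathrm d_\lambda=\mathrm{kl}(\mu,m)$ for every $\lambda\ge\omega$. On a compact set of means, $\Delta\to0$ implies $\ell\to\infty$ and $\ell\omega\to0$.

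If $\epsilon\le\ell\omega$, both factors in (ii) tend to one uniformly. If $\epsilon>\ell\omega$, then $\mathrm d_{\epsilon/\ell}=\mathrm{kl}(\mu,m)$. Since $\mathrm g_\epsilon$ is nondecreasing in $\epsilon$, parts (i) and (ii) give
$$\mathrm{kl}(\mu,m)\ge\mathrm g_\epsilon\ge\mathrm g_{\ell\omega}\ge\chi^{-1}\mathrm d_\omega=\chi^{-1}\mathrm{kl}(\mu,m).$$
As $\chi\to1$, the proof is complete. $\blacksquare$
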